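\documentclass[onecolumn,journal,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{tikz}
\usetikzlibrary{positioning,arrows.meta}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Log-Likelihood Loss and Perfect Perception:\\ A Proof by Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
We give a short proof of a theorem of Yadav, Song, Shkel and \"Ozg\"ur. If the source alphabet is finite and the matrix $e^{-\lambda d(x,y)}$ is completely positive for every $\lambda>0$, then a suitable noisy channel, followed by compression under log-likelihood loss, attains the rate--distortion function with perfect perception. The proof improves an arbitrary coupling by attaching an auxiliary variable and resampling the reconstruction. It uses two basic entropy inequalities and a separating line in the plane, and needs no KKT conditions, matrix scaling or formula for the optimizer. One argument covers all feasible distortion levels and allows $d$ to take the value $\infty$.
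\end{abstract}

\section{Introduction}
Let $X\sim P_X$ be a source on a finite alphabet $\cX$, and let $Z$ be its observation through a channel $P_{Z|X}$. Suppose that $Z$ is compressed under the \emph{log-likelihood loss}
\begin{equation}\label{eq:ll}
d_{\ell\ell}(z,y)=\log\frac{1}{P_{Z|X}(z|y)}
\end{equation}
at distortion level $H(Z|X)$. One optimal test channel then draws the reconstruction $Y$ from the posterior $P_{X|Z}(\cdot|Z)$. Thus $Y\sim P_X$, and the scheme has perfect perception for any choice of channel (see Fig.~\ref{fig:scheme}).

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=Stealth,node distance=9mm,
  box/.style={draw,thick,align=center,inner sep=5pt}]
\node (X) {$X$};
\node[box,right=of X] (A) {Channel\\$P_{Z|X}$};
\node[right=of A] (Z) {$Z$};
\node[box,right=of Z] (B) {Posterior sampling\\$P_{X|Z}$};
\node[right=of B] (Y) {$Y$};
\draw[->] (X)--(A);
\draw[->] (A)--(Z);
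\draw[->] (Z)--(B);
\draw[->] (B)--(Y);
\end{tikzpicture}
\caption{The scheme of \cite{YSSO}. Its second stage is optimal under the loss \eqref{eq:ll} at level $H(Z|X)$.}
\label{fig:scheme}
\end{figure}

Yadav, Song, Shkel and \"Ozg\"ur \cite[Theorem~4]{YSSO} showed that the best such scheme is optimal among all reconstructions with perfect perception, provided that the end-to-end distortion measure $d$ has, for every $\lambda>0$, a finite factorization
\begin{equation}\label{eq:factor}
e^{-\lambda d(x,y)}=\sum_{z}B(x,z)B(y,z),\qquad B=B_\lambda\ge 0 .
\end{equation}
We regard this as the main theorem of their paper, and we reprove it under the same hypotheses.

The idea is to read \eqref{eq:factor} as a rule for generating $Z$. Take any symmetric pair $(X,Y)$ with finite average distortion. Draw $Z$ with probability proportional to $B(X,z)B(Y,z)$, and then replace $Y$ by a fresh sample from the posterior given $Z$. The new pair comes from a scheme as in Fig.~\ref{fig:scheme}, and its value of $I(X;Y)+\lambda\E[d(X,Y)]$ is no larger than before. Since this works for every $\lambda>0$, the theorem follows by convexity.

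\subsection{Related work}
The rate--distortion--perception function is due to Blau and Michaeli \cite{BM}, who used posterior sampling to bound it under squared error. The proof in \cite[Appendix~D]{YSSO} starts from the KKT conditions, which give the optimal coupling the form
\begin{equation}\label{eq:gibbs}
W^*(x,y)=e^{-\lambda d(x,y)+a(x)+b(y)} .
\end{equation}
It uses uniqueness and symmetry to arrange $a=b$, and then factors $W^*$ to obtain $Z$. The symmetric form can also be obtained from theorems on symmetric matrix scaling \cite{MO,Brualdi}, or from the symmetric dual potentials of entropic optimal transport \cite{Feydy}. All of these routes depend on the existence of potentials that solve the nonlinear marginal equations. Our proof does without that step.

The resampling operation comes from the theory of Schr\"odinger bridges. It is one round of \emph{iterative Markovian fitting} \cite{Peluchetti,Shi}, in the discrete-time form of \cite{Gushchin,KK}, with a single intermediate time and reference weights $B(x,z)B(y,z)$. The entropy comparisons behind it are classical; see \cite[Propositions~2.3 and~2.10]{Leonard}, the first of which is credited there to F\"ollmer. Auxiliary variables of the same kind appear in the Edwards--Sokal coupling \cite{ES}.

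Within rate--distortion--perception theory, the closest argument we know is that of Zou, Chen, \"Ozg\"ur and Wang \cite[Section~II]{ZCOW}. They prove a Gaussian extremal inequality by combining two conditionally independent posterior samples with data processing and convex duality. Their intermediate variable is generated from one endpoint by a Gaussian channel, and the resulting coupling is compared with a Gaussian benchmark. Ours is generated from both coordinates of an arbitrary coupling, which lets us compare the result with that coupling. We claim no novelty for resampling itself, only for its use to prove the theorem of \cite{YSSO}.

\subsection{Contributions and Organization}
Section~\ref{sec:background} fixes notation and lists the textbook facts that we use. Section~\ref{sec:properties} states the resampling inequality, and Section~\ref{sec:rdp} derives the main theorem from it. Section~\ref{sec:general} is independent of the main proof. It concerns the single-parameter formula of \cite[Theorem~3]{YSSO}, which needs a restriction on the distortion level and then follows from one identity. All proofs are in the Appendix, and none relies on a result from \cite{YSSO} or from the other works discussed above.

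\section{Notations and Background}\label{sec:background}
We use natural logarithms and the conventions $e^{-\infty}=0$ and $0\cdot\infty=0$. Alphabets are finite except in Section~\ref{sec:general}. Members of the simplex $\Delta(\cX)$ are treated as column vectors. We fix a source $P_X$ and a distortion measure $d:\cX\times\cX\to[0,\infty]$.

Let $\Pi$ be the set of distributions on $\cX\times\cX$ whose two marginals equal $P_X$. For $(X,Y)\sim W\in\Pi$, write
\begin{equation}\label{eq:functionals}
\bar d(W)=\E[d(X,Y)],\qquad I(W)=I(X;Y)=2H(X)-H(X,Y).
\end{equation}
The couplings with $\bar d(W)<\infty$ are those that vanish wherever $d=\infty$. They form a polytope $\Pi_0$, on which $\bar d$ is linear and $I$ is continuous and convex.

\begin{definition}[Perfect perception]
For $D\in[0,\infty)$, let
\begin{equation}\label{eq:rdp}
R(D,0)=\min\{I(W): W\in\Pi,\ \bar d(W)\le D\}.
\end{equation}
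We call $D$ \emph{feasible} if the constraint set is nonempty. In that case the minimum is attained, by compactness.
\end{definition}

This is the rate--distortion--perception function at perception level zero, for every nonnegative perception measure $\gamma$ that vanishes exactly when its two arguments agree.

\begin{definition}[Complete positivity]
A matrix $V$ indexed by $\cX\times\cX$ is \emph{completely positive} (CP) if $V(x,y)=\sum_{z\in\cZ}B(x,z)B(y,z)$ for some finite set $\cZ$ and some $B:\cX\times\cZ\to[0,\infty)$.
\end{definition}

From information theory we use the chain rule, the concavity of entropy (conditioning cannot increase entropy), and the cross-entropy bound
\begin{equation}\label{eq:ce}
H(Z|U)\le\E[-\log K(Z|U)],
\end{equation}
which holds for every conditional distribution $K$, with equality when $K=P_{Z|U}$.

From convexity we use two facts. First, a point outside a nonempty closed convex subset of the plane can be separated from it by a line, with a positive gap. Second, in an $m$-dimensional affine space, every point in the convex hull of a set is a mixture of at most $m+1$ points of the set (Carath\'eodory). In particular, the convex hull of a compact set is compact.

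\section{Properties of Posterior Sampling}\label{sec:properties}
\begin{definition}[Posterior coupling]
A \emph{posterior coupling} is the $(X,Y)$-marginal of a distribution
\begin{equation}\label{eq:scheme}
W_{XZY}(x,z,y)=P_X(x)\,P_{Z|X}(z|x)\,P_{X|Z}(y|z),
\end{equation}
where $P_{Z|X}$ is any channel with finitely many outputs. We write $\cC$ for the set of posterior couplings.
\end{definition}

We begin with two routine facts. The first, also contained in \cite[Theorem~1(iii)]{YSSO}, identifies \eqref{eq:scheme} with compression under log-likelihood loss.

\begin{lemma}\label{lem:basic}
\textup{(i)} Under \eqref{eq:scheme}, $Y$ minimizes $I(Z;Y)$ subject to $\E[d_{\ell\ell}(Z,Y)]\le H(Z|X)$.

\noindent\textup{(ii)} The set $\cC$ is a compact convex subset of $\Pi$. Each of its members arises from a channel with at most $|\cX|(|\cX|+1)/2$ outputs.
\end{lemma}

The next lemma is the only place where complete positivity enters. It applies to every coupling of finite distortion, whether optimal or not.

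\begin{lemma}[Resampling]\label{lem:resample}
Let $\lambda>0$, and suppose that the matrix $e^{-\lambda d(x,y)}$ is CP. Then for every $Q\in\Pi_0$ there is a posterior coupling $W$ with
\begin{equation}\label{eq:improve}
I(W)+\lambda\bar d(W)\le I(Q)+\lambda\bar d(Q).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic} for Lemma~\ref{lem:basic} and Appendix~\ref{app:resample} for Lemma~\ref{lem:resample}.
\end{proof}

\begin{example}[Hamming distortion]
Let $d(x,y)=\mathbf 1\{x\ne y\}$ and $t=e^{-\lambda}$. Then \eqref{eq:factor} holds on $\cZ=\cX\cup\{\mathsf e\}$, with $B(x,\mathsf e)=\sqrt t$ and $B(x,z)=\sqrt{1-t}\,\mathbf 1\{z=x\}$ for $z\in\cX$. The construction sets $Z=\mathsf e$ if $X\ne Y$. If $X=Y$, it sets $Z=X$ with probability $1-t$ and $Z=\mathsf e$ otherwise. The channel produced by Lemma~\ref{lem:resample} is therefore an erasure channel, whose erasure probability may depend on the input.
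\end{example}

\section{Connection to Rate-Distortion-Perception}\label{sec:rdp}
We can now state the main theorem.

\begin{theorem}[{\cite[Theorem~4]{YSSO}}]\label{thm:main}
Let $\cX$ be finite, and let $d:\cX\times\cX\to[0,\infty]$ be such that the matrix $e^{-\lambda d(x,y)}$ is CP for every $\lambda>0$. Then, for every source $P_X$ and every feasible $D$,
\begin{equation}\label{eq:main}
R(D,0)=\min_{\substack{P_{Z|X}:\ \E[d(X,Y)]\le D,\\ W_{XZY}=P_XP_{Z|X}P_{X|Z}}} I(X;Y).
\end{equation}
The minimum is attained by some $Z$ with at most $|\cX|(|\cX|+1)/2$ values. Compressing this $Z$ under log-likelihood loss at level $H(Z|X)$, with the optimal test channel $P_{X|Z}$, achieves $R(D,0)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}. The distortion--rate pairs that posterior couplings achieve form a closed convex region, and Lemma~\ref{lem:resample} shows that no line separates $(D,R(D,0))$ from it.
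\end{proof}

If $D$ is infeasible, both sides of \eqref{eq:main} are minima over empty sets. Allowing an infinite alphabet for $Z$ does not change \eqref{eq:main}, because a posterior sample always has distribution $P_X$.

\begin{remark}
The proof takes no derivatives and has no multipliers for the marginal constraints. It does not need the optimal coupling to be unique or positive, or $D$ to correspond to a particular $\lambda$. For this reason it has no boundary cases. A proof through \eqref{eq:gibbs} has to treat them separately. For example, with Hamming distortion, a nonconstant source and $D=0$, the only feasible coupling is diagonal, and it is not of the form \eqref{eq:gibbs} for any finite $\lambda$, $a$ and $b$. What our argument does not supply is the formula \eqref{eq:gibbs} itself, which is not part of the theorem.
\end{remark}

\section{Connection to General Rate-Distortion Problems}\label{sec:general}
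KKT conditions are also used in \cite[Theorem~3]{YSSO}, to derive a single-parameter formula for the ordinary rate--distortion function $R(D)=\min\{I(X;Y):\E[d(X,Y)]\le D\}$. They can be avoided there as well.

In this section $X$ has a PMF or a PDF with finite entropy $H(X)$, and $d:\cX\times\cY\to[0,\infty]$. Let $\cI$ be the set of $\lambda>0$ for which some $\mu(\cdot,\lambda)\ge0$ with $\E|\log\mu(X,\lambda)|<\infty$ has the following two properties. The function
\begin{equation}\label{eq:backward}
P^\lambda(x|y)=\mu(x,\lambda)e^{-\lambda d(x,y)}
\end{equation}
is a PMF or PDF in $x$ for every $y\in\cY$, and it is the backward channel of a joint distribution with $X$-marginal $P_X$. Fix one such $\mu$ for each $\lambda\in\cI$, call all the corresponding joint distributions \emph{admissible}, and put
\[
L_\lambda(D)=H(X)+\E[\log\mu(X,\lambda)]-\lambda D .
\]

\begin{theorem}\label{thm:slb}
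Suppose that $\cI\neq\varnothing$, that $D\in[0,\infty)$, and that the minimum defining $R(D)$ is attained. Then $R(D)\ge L_\lambda(D)$ for every $\lambda\in\cI$. Moreover,
\begin{equation}\label{eq:single}
R(D)=\max_{\lambda\in\cI}L_\lambda(D)
\end{equation}
holds, with the maximum attained, if and only if some admissible distribution has $\E[d(X,Y)]=D$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:slb}.
\end{proof}

This is the classical backward-channel criterion for equality in Shannon's lower bound; see \cite[Theorem~4.3.1]{Berger} and \cite{Kostina}. It is narrower than \cite[Theorem~3]{YSSO}, which asserts \eqref{eq:single} with no condition on $D$. The following example shows that a condition is necessary.

\begin{example}[Ternary source with Hamming distortion]
Let $P_X=(\frac25,\frac25,\frac15)$ and $\cY=\cX$, and put $\epsilon=1/(e^\lambda+2)$. Normalizing \eqref{eq:backward} forces $P^\lambda(x|y)=\epsilon$ for $x\neq y$ and $P^\lambda(y|y)=1-2\epsilon$. The marginal equation $P_X=\epsilon+(1-3\epsilon)P_Y$ is solved by a distribution $P_Y$ exactly when $\epsilon\le\frac15$. Hence $\cI=[\log3,\infty)$, and every admissible distribution has distortion $2\epsilon\le\frac25$. By Theorem~\ref{thm:slb}, \eqref{eq:single} fails for all $D>\frac25$, although $R(D)$ stays positive until $D=\frac35$. At $D=\frac35$, its left side is $0$ and its right side is $\frac25\log\frac34<0$.
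\end{example}

\appendices

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
(i) Let $\widetilde Y$ satisfy the constraint. By \eqref{eq:ce},
\[
H(Z|\widetilde Y)\le\E[d_{\ell\ell}(Z,\widetilde Y)]\le H(Z|X),
\]
so $I(Z;\widetilde Y)\ge I(Z;X)$. Under \eqref{eq:scheme}, the pair $(Y,Z)$ is distributed as $(X,Z)$. Hence $Y$ meets both the constraint and this lower bound with equality.

(ii) We have
\[
\cC=\Pi\cap\operatorname{conv}\{qq^\top:q\in\Delta(\cX)\}.
\]
Indeed, the $(X,Y)$-marginal of \eqref{eq:scheme} is $\sum_zP_Z(z)q_zq_z^\top$, where $q_z=P_{X|Z}(\cdot|z)$. Conversely, if a mixture $\sum_z w_zq_zq_z^\top$ lies in $\Pi$, then drawing $Z\sim w$ and two independent samples $X,Y\sim q_Z$ gives a distribution of the form \eqref{eq:scheme}. The matrices $qq^\top$ form a compact subset of the affine space of symmetric matrices with entry sum one, which has dimension $|\cX|(|\cX|+1)/2-1$. Carath\'eodory's theorem now gives both claims.\hfill$\square$

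\section{Proof of Lemma~\ref{lem:resample}}\label{app:resample}
Fix a factorization \eqref{eq:factor}. It shows that $d$ is symmetric. Replacing $Q$ by $(Q+Q^\top)/2$ therefore preserves $\bar d$ and does not increase $I$, so we may assume that $Q$ is symmetric.

Whenever $d(x,y)<\infty$, equation \eqref{eq:factor} says that
\begin{equation}\label{eq:kernel}
K(z|x,y)=B(x,z)B(y,z)\,e^{\lambda d(x,y)}
\end{equation}
is a distribution in $z$. Draw, in this order,
\[
(X,Y)\sim Q,\qquad Z\sim K(\cdot|X,Y),\qquad Y'\sim P_{X|Z}(\cdot|Z),
\]
with $Y'$ conditionally independent of $(X,Y)$ given $Z$. The distribution $W$ of $(X,Y')$ is a posterior coupling by construction.

Since $Q$ and $K$ are symmetric in $x$ and $y$, the pairs $(X,Z)$, $(Y,Z)$ and $(Y',Z)$ all have the same distribution. In particular $B(X,Z)B(Y',Z)>0$ almost surely. Thus $d(X,Y')<\infty$ by \eqref{eq:factor}, and every term below is finite. From \eqref{eq:ce} and \eqref{eq:kernel},
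\begin{align}
H(Z|X,Y')+\lambda\E[d(X,Y')]
&\le-\E[\log B(X,Z)]-\E[\log B(Y',Z)]\notag\\
&=-\E[\log B(X,Z)]-\E[\log B(Y,Z)]\notag\\
&=H(Z|X,Y)+\lambda\E[d(X,Y)],\label{eq:one}
\end{align}
where the last step uses $P_{Z|XY}=K$. Since conditioning cannot increase entropy,
\begin{equation}\label{eq:two}
H(X,Y',Z)=H(X,Z)+H(Y|Z)\ge H(X,Y,Z).
\end{equation}
Subtracting \eqref{eq:two} from \eqref{eq:one} gives
\[
-H(X,Y')+\lambda\E[d(X,Y')]\le-H(X,Y)+\lambda\E[d(X,Y)].
\]
By \eqref{eq:functionals}, adding $2H(X)$ to both sides yields \eqref{eq:improve}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $Q$ attain $R=R(D,0)$ in \eqref{eq:rdp}, and consider the region
\[
\cS=\{(\bar d(W),I(W)):W\in\cC\cap\Pi_0\}+[0,\infty)^2 .
\]
It is nonempty by Lemma~\ref{lem:resample}. It is closed and convex, because $\cC\cap\Pi_0$ is compact and convex, and $\bar d$ and $I$ are continuous and convex on that set.

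Suppose that $(D,R)\notin\cS$. Then there are $\alpha,\beta\in\R$ and $\varepsilon>0$ such that
\[
\alpha s+\beta r\ge\alpha D+\beta R+\varepsilon\qquad\text{for all }(s,r)\in\cS .
\]
Here $\alpha,\beta\ge0$, since either coordinate of a point of $\cS$ can be increased without bound. Choose $\eta>0$ with $\eta(D+R)<\varepsilon$, and put $\lambda=(\alpha+\eta)/(\beta+\eta)>0$. As $s,r\ge0$ on $\cS$, we obtain
\[
r+\lambda s>R+\lambda D\ge I(Q)+\lambda\bar d(Q)\qquad\text{for all }(s,r)\in\cS ,
\]
which contradicts Lemma~\ref{lem:resample}.

Hence $(D,R)\in\cS$, so some posterior coupling $W$ has $\bar d(W)\le D$ and $I(W)\le R$. Since $\cC\subseteq\Pi$, no posterior coupling with distortion at most $D$ has mutual information below $R$. This proves \eqref{eq:main}. Lemma~\ref{lem:basic} supplies the bound on the alphabet of $Z$ and the optimality of $P_{X|Z}$ under log-likelihood loss.\hfill$\square$

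\section{Proof of Theorem~\ref{thm:slb}}\label{app:slb}
Fix $\lambda\in\cI$, and let $W$ be any joint distribution with $X$-marginal $P_X$ and $\E[d(X,Y)]\le D$. Write
\[
\log\frac{W_{X|Y}(X|Y)}{P_X(X)}
=\log\frac{W_{X|Y}(X|Y)}{P^\lambda(X|Y)}+\log\frac{\mu(X,\lambda)}{P_X(X)}-\lambda d(X,Y).
\]
The last two terms are integrable. Taking expectations gives
\begin{equation}\label{eq:gap}
I(X;Y)-L_\lambda(D)
=\E_Y\big[D_{\mathrm{KL}}\big(W_{X|Y}(\cdot|Y)\,\big\|\,P^\lambda(\cdot|Y)\big)\big]
+\lambda\big(D-\E[d(X,Y)]\big).
\end{equation}
(If $X$ has a PDF and $W_{X|Y}(\cdot|Y)$ fails to have one with positive probability, both sides of \eqref{eq:gap} are $+\infty$.) The two terms on the right are nonnegative, so $R(D)\ge L_\lambda(D)$. They both vanish exactly when $W$ has backward channel $P^\lambda$ and distortion $D$. If such a $W$ exists, then $R(D)=L_\lambda(D)$. Conversely, if $R(D)=L_\lambda(D)$, then any $W$ attaining $R(D)$ has these two properties.\hfill$\square$

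\end{document}
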